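\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{mytheo}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mycor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{myrem}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks[4]
\newcommand{\E}{\mathsf{E}}
\newcommand{\Pp}{\mathsf{P}}
\newcommand{\Zn}{\mathbb{Z}_n}

\begin{document}

\title[Exact Asymptotics of Restricted Isometry Constants]{Exact Asymptotics of Restricted Isometry Constants for Heavy-Tailed Partial Random Circulant Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{partial random circulant matrix, restricted isometry property, heavy tails, sharp threshold, suprema of chaos processes}

\begin{abstract}
We determine the first-order asymptotics of the restricted isometry constant $\delta_s$ of an $m\times n$ partial random circulant matrix with a heavy-tailed generator. For regularly varying tails of any index $q>2$, and for sufficiently heavy Weibull tails, $m\delta_s$ is asymptotic to the sum of the $s$ largest squared entries of the generator. This holds in a wide range of dimensions and for every choice of rows. As an application, we find the sharp threshold for the restricted isometry property, including its constant. No fourth moment is needed, in contrast with matrices having independent entries.
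\end{abstract}

\maketitle

\section{Introduction and Main Results}

Let $\eta=(\eta_j)_{j\in\Zn}$ have i.i.d.\ entries with mean $0$ and variance $1$, and let $\Omega\subset\Zn$ be a fixed set of $m$ elements. The partial random circulant matrix generated by $\eta$ is $\Phi=m^{-1/2}(\eta_{a-i})_{a\in\Omega,\,i\in\Zn}$. Its restricted isometry constant of order $s$ is
\[
\delta_s=\sup_{x\in D}\big|\|\Phi x\|_2^2-\|x\|_2^2\big|,\qquad D=\{x\in\mathbb{R}^n:\|x\|_2\le1,\ |\mathrm{supp}\,x|\le s\},
\]
and $\Phi$ has the restricted isometry property (R.I.P.) at level $\delta$ if $\delta_s\le\delta$. Being a supremum of centered quadratic forms in $\eta$, the constant $\delta_s$ is usually estimated through a uniform Hanson-Wright inequality.

In this way Krahmer, Mendelson and Rauhut \cite{KMR} proved that a subgaussian generator gives $\delta_s\le\delta$ with high probability when
\begin{equation}\label{KMRrows}
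m\gtrsim\delta^{-2}s\lambda^2,\qquad \lambda:=\log(2s)\log n.
\end{equation}
Huang, Pang and Xu \cite{HPX} removed one factor $\log n$ for bounded generators and random $\Omega$. For $\alpha$-subexponential generators, the sufficient condition
\[
m\gtrsim\delta^{-2}\max\{s^{2/\alpha}\log^{4/\alpha}n,\ s\lambda^2\}
\]
is due to Dai et al.\ \cite{DSUW} for $1\le\alpha\le2$ and to Dai and Su \cite{DS} for $0<\alpha\le1$. One may also truncate $\eta$ at the size of its largest entry and apply \cite{KMR}. This multiplies \eqref{KMRrows} by $\log^{4/\alpha}n$ in the $\alpha$-subexponential case. For tails of order $t^{-q}$ the factor is $n^{4/q}$, so nothing is obtained when $q\le4$.

More is known for matrices with independent columns. Adamczak et al.\ \cite{ALPT} treated subexponential columns, and Gu\'edon et al.\ \cite{GLPT} treated Weibull tails and power tails of index $q>4$; see also \cite{DHUW}. These estimates leave constant factors undetermined. Exact asymptotics are available for independent Gaussian entries when $s$ is fixed or grows slowly \cite{CJL,DJPY}.

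A familiar obstruction to the R.I.P.\ comes from the large entries of a single row (cf.\ \cite{ALPT,GLPT}). Write $\|z\|_{(s)}$ for the Euclidean norm of the $s$ entries of $z$ that are largest in modulus. Every row of $\sqrt m\,\Phi$ is a rearrangement of $\eta$, so
\[
\sup_{x\in D}\|\Phi x\|_2^2\ge\|\eta\|_{(s)}^2/m.
\]
We ask how much of $\delta_s$ this one-row quantity accounts for. The same large entries reappear in all the rows, and a sparse vector might use the additive structure of $\Omega$ to collect them many times. Our main results show that, to first order, one row accounts for all of $\delta_s$.

In what follows $s$, $m$ and $\Omega$ depend on $n$, limits are taken as $n\to\infty$, and $\varepsilon>0$ is fixed. Put
\[
G(t)=\Pp\{|\eta_0|>t\},\qquad T=\inf\{t\ge0:G(t)\le s/n\}.
\]
We say that $G$ is regularly varying with tail index $q$ if $G(ct)/G(t)\to c^{-q}$ as $t\to\infty$ for every $c>0$.

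\begin{mytheo}\label{ThmPower}
Let $G$ be regularly varying with tail index $q>2$. Assume $s\to\infty$ and $s\le m\le n^{1-\varepsilon}$. If $q>4$, assume also $m\log^6n=o(sT^4)$. Then, for every choice of $\Omega$,
\begin{equation}\label{limits}
\frac{m\delta_s}{\|\eta\|_{(s)}^2}\longrightarrow1\qquad\text{and}\qquad\frac{m\delta_s}{sT^2}\longrightarrow\frac{q}{q-2}
\end{equation}
in probability.
\end{mytheo}

The next result concerns the symmetric Weibull variables, which are the model case in \cite{DS}.

\begin{mytheo}\label{ThmWeibull}
Let $\eta_0$ be symmetric with $G(t)=\exp(-(t/b_\alpha)^\alpha)$, where $0<\alpha<1$ and $b_\alpha=\Gamma(1+2/\alpha)^{-1/2}$. Assume $1\le s\le n^{1-\varepsilon}$, $s\le m\le n$ and
\begin{equation}\label{Wcond}
\lambda^2\max\{m/s,\ \log^{2/\alpha}n\}\le\log^{4/\alpha-\varepsilon}n.
\end{equation}
Then, for every choice of $\Omega$, we have in probability
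\[
\frac{m\delta_s}{\|\eta\|_{(s)}^2}\longrightarrow1\qquad\text{and}\qquad\frac{m\delta_s}{s\log^{2/\alpha}(n/s)}\longrightarrow\frac1{\Gamma(1+2/\alpha)}.
\]
\end{mytheo}

\begin{myrem}
(i) If $G(t)\sim(b/t)^q$ with $q>2$, the R.I.P.\ at level $\delta$ has a sharp threshold at
\[
m=\frac{q\,b^2}{(q-2)\,\delta}\,s^{1-2/q}n^{2/q};
\]
see Theorem \ref{ThmThreshold}. When $q<4$, a matrix with independent entries of the same law fails the R.I.P.\ for all $m\le n$, even for $s=1$.

(ii) In Theorem \ref{ThmPower}, the assumption $s\to\infty$ cannot be dropped, and the extra condition for $q>4$ is optimal up to its logarithmic factor; see Remark \ref{RemOpt}.

(iii) For $\alpha<1/2$ and small $\varepsilon$, condition \eqref{Wcond} includes the critical order $m\asymp s\log^{2/\alpha}n$ for all $s\le n^{1-\varepsilon}$. For $1/2\le\alpha<1$ it forces $s=n^{o(1)}$. We do not settle the remaining sparsities, or the case $\alpha=1$.
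\end{myrem}

Both theorems rest on a uniform bound whose leading constant tends to one.

\begin{mytheo}\label{ThmBound}
Let $n\ge8$ and let $(\xi_j)_{j\in\Zn}$ be i.i.d.\ centered variables with $|\xi_j|\le M$ and $\E\xi_j^2\le\sigma^2$. Let $r\ge1$ be an integer with $r^5\le s\le m$, let $\tau\ge0$, and set
\[
\varphi=\sup_{y\in\mathbb{R}^r,\ \|y\|_2=1}\E\Big(\Big(\sum_{k=1}^ry_k\xi_k\Big)^2-\tau\Big)_+.
\]
Then, with a universal constant $C$,
\begin{align*}
\E\sup_{x\in D}\Big(\sum_{a\in\Omega}\Big(\sum_i\xi_{a-i}x_i\Big)^2\Big)^{1/2}
\le{}&\Big(1+\frac C{\log n}\Big)\sqrt{s\tau+n\varphi}\\
&+C\log^{5/2}n\,\Big(\sigma\sqrt{rm}+\frac{M\sqrt s}{r^{1/10}}\Big).
\end{align*}
\end{mytheo}

Chaining loses constants and logarithms, so we use it only for terms of lower order. We write the Euclidean norm as a supremum over unit vectors $y$ and separate the $r$ largest coordinates of $y$. These involve few rows and can be handled with constant one. The main step, Proposition \ref{ProSpread}, shows that the other coordinates gain a power of $r$. The reason is that the variance of a random sparsification of $x$ is controlled by an edge density in a weighted random Cayley graph, and this density is uniformly small.

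Section 2 fixes the notation and collects the tools. Theorems \ref{ThmPower}--\ref{ThmBound} are proved in Section 3. In Section 4 we derive the threshold for the R.I.P.\ and discuss the hypotheses.

\section{Preliminaries}

\subsection{Notations}
Set $\ell=\log n$, so that $\lambda\lesssim\ell^2$. The relation $f\lesssim g$ means $f\le Cg$. Constants are universal, except in the asymptotic arguments, where they may depend on $\varepsilon$ and on the law of $\eta_0$. For a random vector $\xi$ we write $\bar\xi=\xi-\E\xi$. Squares and truncations of vectors are taken coordinatewise.

Vectors in $\mathbb{R}^\Omega$ are extended by zero to $\Zn$. Let $B_z=(z_{a-i})_{a\in\Omega,\,i\in\Zn}$, let $(x\star y)_j=\sum_ix_iy_{i+j}$, and let $\hat z$ be the unnormalized discrete Fourier transform of $z$. For $y\in\mathbb{R}^\Omega$ we have $\langle B_zx,y\rangle=\langle z,x\star y\rangle$. Since $|\widehat{x\star y}|=|\hat x||\hat y|$, Parseval's identity gives
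\begin{equation}\label{star}
\|x\star y\|_2\le\min\{\|\hat x\|_\infty\|y\|_2,\ \|x\|_2\|\hat y\|_\infty\},\qquad\tfrac1n\|\widehat{x\star y}\|_1\le\|x\|_2\|y\|_2.
\end{equation}
We use the seminorms
\[
N(z)=\sup_{x\in D}\|B_zx\|_2,\qquad\Delta(z)=\max_i\|B_ze_i\|_2,\qquad F(z)=\max_i\|\widehat{B_ze_i}\|_\infty,
\]
which satisfy
\begin{equation}\label{Nbounds}
\max\{\Delta(z),\|z\|_{(s)}\}\le N(z)\le\min\{\sqrt s\,\Delta(z),\|\hat z\|_\infty\}.
\end{equation}
If $\zeta$ has independent centered entries, symmetrization and the maximal inequality for Rademacher sums yield
\begin{equation}\label{Fbounds}
\E F(\zeta)\lesssim\sqrt\ell\,\E\Delta(\zeta),\qquad\E N(\zeta)\le\E\|\hat\zeta\|_\infty\lesssim\sqrt\ell\,\E\|\zeta\|_2.
\end{equation}
Finally, $\|B_zx\|_2^2=Q_x(z,z)+d_x(z^2)$, where
\[
Q_x(z,z')=\sum_{j\ne k}z_jz'_k\langle B_{e_j}x,B_{e_k}x\rangle,\qquad d_x(w)=\sum_ix_i^2\sum_{a\in\Omega}w_{a-i}.
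\]

\subsection{Tails and Moments}
The first lemma is Chernoff's bound, combined with the coloring argument used by Janson \cite{Janson}.

\begin{mylem}\label{LemMax}
Let each of $S_1,\dots,S_K$ be a sum of variables with values in $[0,b]$, and let $\E S_k\le\mu$. Suppose that the terms of each sum can be divided into $\chi$ classes, each consisting of independent variables. Then, for $0<\gamma\le1$,
\[
\E\max_kS_k\le(1+\gamma)\mu+\gamma^{-1}\chi b\log K.
\]
\end{mylem}

\begin{proof}
We have $e^{\gamma v}\le1+(\gamma+\gamma^2)v$ on $[0,1]$. H\"older's inequality over the classes gives $\log\E\exp(\gamma S_k/(\chi b))\le(\gamma+\gamma^2)\mu/(\chi b)$. Sum the exponential moments over $k$ and apply Jensen's inequality.
\end{proof}

In particular, independent variables with $|\xi_j|\le M$ and $\E\xi_j^2\le\sigma^2$ satisfy
\begin{equation}\label{column}
\E\Delta(\xi)^2\le2\sigma^2m+M^2\ell.
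\end{equation}

Suppose that $G$ is regularly varying with tail index $q>2$, and fix $q_1\in(2,q)$. By Potter's bounds \cite[Theorem 1.5.6]{BGT} and integration, for all large $t$ and all $c\ge1$,
\begin{equation}\label{Potter}
\tfrac12c^{-2q}\le G(ct)/G(t)\le2c^{-q_1},\qquad\E\eta_0^2\mathbf{1}_{\{|\eta_0|>t\}}\lesssim t^2G(t).
\end{equation}
If $s\le n^{1-\varepsilon}$, then for some $c_0>0$ and all large $n$,
\begin{equation}\label{Tsize}
G(T)\sim s/n,\qquad T^q=n^{1+o(1)}/s,\qquad n^{c_0}\le T\le\sqrt n.
\end{equation}

For any law of $\eta_0$, define
\[
\Lambda=sT^2+n\E(\eta_0^2-T^2)_+.
\]
Every vector $z$ and every $\tau\ge0$ satisfy
\begin{equation}\label{tops}
\|z\|_{(s)}^2\le s\tau+\sum_j(z_j^2-\tau)_+,
\end{equation}
so $\E\|\eta\|_{(s)}^2\le\Lambda$. This bound is asymptotically exact.

\begin{mylem}\label{LemTop}
Let $s\le n^{1-\varepsilon}$. For the law in Theorem \ref{ThmPower} with $s\to\infty$, we have $\Lambda\sim\frac q{q-2}sT^2$. For the law in Theorem \ref{ThmWeibull}, we have $\Lambda\sim sT^2$, where $T=b_\alpha\log^{1/\alpha}(n/s)$. In both cases $\|\eta\|_{(s)}^2/\Lambda\to1$ in probability.
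\end{mylem}

\begin{proof}
Let $K_c=|\{j:|\eta_j|>cT\}|$, a binomial variable. Then
\[
\frac\Lambda{sT^2}=1+\int_1^\infty\frac{\E K_c}s\,2c\,dc,\qquad\frac{\|\eta\|_{(s)}^2}{sT^2}=\int_0^\infty\min\Big\{1,\frac{K_c}s\Big\}2c\,dc.
\]
In the first case $\E K_c/s\to c^{-q}$, and in the second $\E K_c/s=(n/s)^{1-c^\alpha}$. By Chebyshev's and Markov's inequalities, for each $c\ne1$ the variable $\min\{1,K_c/s\}$ converges in $L_1$ to $\min\{1,c^{-q}\}$ and to $\mathbf{1}_{\{c<1\}}$, respectively. For $c\ge1$, the quantity $\E K_c/s$ is at most $2c^{-q_1}$ and $e^{1-c^\alpha}$, respectively. Dominated convergence finishes the proof.
\end{proof}

\subsection{Entropy Estimates}
Let $\mathcal{N}(K,v)$ be the covering number of a set $K$ at radius $v$ in a given seminorm, and let $J(K)=\int_0^\infty\sqrt{\log\mathcal{N}(K,v)}\,dv$ be Dudley's integral. The following estimate is standard; see \cite{RV,KMR}.

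\begin{mylem}\label{LemEntropy}
Let $U$ be a complex matrix with at most $2n$ rows, at most $2n$ columns, and entries of modulus at most $1$. In the seminorm $\|Ux\|_\infty$, the real unit $l_1$-ball $K_1$ satisfies $J(K_1)\lesssim\ell^2$. If $U$ has $n$ columns, then $J(D)\lesssim\sqrt s\,\lambda$.
\end{mylem}

\begin{proof}
Maurey's empirical method gives $\log\mathcal{N}(K_1,v)\lesssim\ell^2/v^2$. Since $D\subset\sqrt sK_1$, also $\log\mathcal{N}(D,v)\lesssim s\ell^2/v^2$. As $\|Ux\|_\infty\le\|x\|_1$, the two sets have radii at most $1$ and $\sqrt s$, and volume comparison gives
\[
\log\mathcal{N}(K_1,v)\le2n\log(1+2/v),\qquad\log\mathcal{N}(D,v)\le s\ell+s\log(1+2\sqrt s/v).
\]
Use these bounds for $v\le n^{-1/2}$ and $v\le1$, respectively, and Maurey's bounds for larger $v$.
\end{proof}

\begin{mylem}[\cite{KMR}; see {\cite[Section 6]{Dirksen}} for the dependence on $L$]\label{LemKMR}
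If $\xi$ has i.i.d.\ centered entries with subgaussian norm at most $L$, then
\[
\E\sup_{x\in D}\big|\|B_\xi x\|_2^2-\E\|B_\xi x\|_2^2\big|\lesssim L^2(\lambda\sqrt{ms}+\lambda^2s).
\]
\end{mylem}

We also need a weighted form of the estimate of Rudelson and Vershynin \cite{RV}, and we follow their proof. Write $\|z\|_\xi^2=\sum_j\xi_j^2z_j^2$.

\begin{mylem}\label{LemRV}
Let $\xi$ be as in Theorem \ref{ThmBound}. There is a random variable $W=W(\xi)$ with $\E W^2\lesssim1$ such that
\[
\|z\|_\xi\le W\big(\sigma\|z\|_2+M\ell^2\|\hat z\|_1/n\big)\qquad\text{for all }z\in\mathbb{R}^n.
\]
\end{mylem}

\begin{proof}
Let $K$ be the unit ball of the norm in parentheses and set $W=\sup_{z\in K}\|z\|_\xi$. By Fourier inversion, $K$ lies in $\sqrt2/(M\ell^2)$ times the absolutely convex hull of $2n$ sine and cosine vectors. Hence $J(K)\lesssim1/M$ in the $l_\infty$-norm, by Lemma \ref{LemEntropy}. For $z,z'\in K$,
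\[
\Big(\sum_j\xi_j^4(z_j^2-z_j'^2)^2\Big)^{1/2}\le2MW\|z-z'\|_\infty.
\]
Moreover, $\E\|z\|_\xi^2\le1$ on $K$. Symmetrization and Dudley's inequality, applied conditionally on $\xi$, now give $\E W^2\le1+C\E W$.
\end{proof}

\subsection{Gaussian Processes}
Parts (i) and (ii) below are Sudakov's minoration and the Sudakov-Fernique inequality \cite[Chapter 3]{LT}. Part (iii) is Vitale's inequality for the Wills functional \cite{Vitale}. Throughout, $g$ is a standard Gaussian vector.

\begin{mylem}\label{LemGauss}
(i) For $k\ge1$, a bounded set $Z\subset\mathbb{R}^n$ has a Euclidean net $Z_0\subset Z$ of cardinality at most $e^k$ and radius at most $Ck^{-1/2}\E\sup_{z\in Z}\langle g,z\rangle$.

(ii) If two finite centered Gaussian families satisfy $\E(X_z-X_{z'})^2\le\E(X'_z-X'_{z'})^2$ for all $z,z'$, then $\E\max_zX_z\le\E\max_zX'_z$.

(iii) Every bounded separable centered Gaussian process satisfies
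\[
\E\exp\Big(\sup_z\big(X_z-\tfrac12\E X_z^2\big)\Big)\le\exp\Big(\E\sup_zX_z\Big).
\]
\end{mylem}

\subsection{An Asymmetric Decoupling Estimate}
The point of the next bound is that $N(\xi)$, which may be of order $\sqrt m$, does not appear in it.

\begin{mylem}\label{LemCross}
Let the pairs $(\xi_j,\zeta_j)$, $j\in\Zn$, be independent and centered, with $|\xi_j|\le b$. Then
\[
\E\sup_{x\in D}|Q_x(\xi,\zeta)|\lesssim b\sqrt s\,\lambda\,\E\big(N(\zeta)+F(\zeta)\big)\lesssim b\sqrt s\,\ell^{5/2}\,\E N(\zeta).
\]
\end{mylem}

\begin{proof}
Let $I$ be a uniformly random subset of $\Zn$, and put $\xi'=\xi\mathbf{1}_I$ and $\zeta'=\zeta\mathbf{1}_{I^c}$. Then $Q_x(\xi,\zeta)=4\E_I\langle\xi',x\star B_{\zeta'}x\rangle$. Condition on $I$ and $\zeta'$, and write $Y=B_{\zeta'}$. By \eqref{star}, for $x,x'\in D$,
\begin{align*}
\|x\star Yx-x'\star Yx'\|_2&\le N(\zeta')\|\widehat{x-x'}\|_\infty+\|\widehat{Y(x-x')}\|_\infty\\
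&\le\big(N(\zeta')+F(\zeta')\big)\|U(x-x')\|_\infty.
\end{align*}
Here $U$ is the $2n\times n$ matrix of the map $x\mapsto(\hat x,\widehat{Yx}/F(\zeta'))$, whose entries have modulus at most $1$. (The case $F(\zeta')=0$ is trivial.) Hoeffding's inequality, Dudley's inequality and Lemma \ref{LemEntropy} bound the conditional expectation of $\sup_{x\in D}|\langle\xi',x\star Yx\rangle|$ by $Cb\sqrt s\lambda(N(\zeta')+F(\zeta'))$. After taking expectations, Jensen's inequality lets us replace $\zeta'$ by $\zeta$. The second assertion follows from \eqref{Nbounds} and \eqref{Fbounds}.
\end{proof}

\begin{mycor}\label{CorBulk}
Let $u$ have i.i.d.\ entries with $|u_j|\le t$, where $1\le t\le n$, and let $\kappa=1+\E u_0^4$. Then
\[
\E\sup_{x\in D}\big|Q_x(\bar u,\bar u)+d_x(u^2-\E u^2)\big|\lesssim\ell^3\sqrt{\kappa ms}+\ell^5t^2s.
\]
\end{mycor}

\begin{proof}
By Bernstein's inequality for the $n$ columns, the term $d_x$ contributes at most $C(\sqrt{\kappa m\ell}+t^2\ell)$.

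Let $\zeta^0$ be the centered version of $u\mathbf{1}_{\{|u|\le1\}}$. For $1\le k\le\lceil\log_2t\rceil$, let $\zeta^k$ be the centered version of $u\mathbf{1}_{\{2^{k-1}<|u|\le2^k\}}$. Denote the variance of the entries of $\zeta^k$ by $\sigma_k^2$. Then $\sum_k4^k\sigma_k^2\lesssim\kappa$, whence $\sum_k2^k\sigma_k\lesssim\sqrt{\kappa\ell}$. By \eqref{column} and Lemma \ref{LemCross},
\[
\E N(\zeta^k)^2\lesssim\sigma_k^2m+4^k\ell+2^k\sqrt s\,\ell^{5/2}\E N(\zeta^k),
\]
so $\E N(\zeta^k)\lesssim\sigma_k\sqrt m+2^k\sqrt s\,\ell^{5/2}$. Since $Q_x$ is symmetric,
\[
Q_x(\bar u,\bar u)=\sum_kQ_x\Big(\zeta^k+2\sum_{k'<k}\zeta^{k'},\ \zeta^k\Big).
\]
The first argument of the $k$-th term has entries bounded by $C2^k$. Apply Lemma \ref{LemCross} to each term and sum over $k$.
\end{proof}

\section{Proofs for the Main Results}

\subsection{Proof for Theorem \ref{ThmBound}}
In this subsection $\xi$ and $r$ are as in Theorem \ref{ThmBound}. We begin with an edge density bound. For results of the same kind on random Cayley sum graphs, see Konyagin and Shkredov \cite{KS}.

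\begin{mylem}\label{LemDensity}
Let $\Theta$ be the supremum of $\sum_{a,i}\mu_a\nu_i\xi_{a-i}^2$ over all $\mu,\nu\in[0,1/r]^{\Zn}$ with $\|\mu\|_1,\|\nu\|_1\le1$. Then $\E\Theta\lesssim\sigma^2+M^2\ell\,r^{-1/5}$.
\end{mylem}

\begin{proof}
Let $l=\lceil r^{1/5}\rceil$. Call a tuple $(a_1,\dots,a_l,i_1,\dots,i_l)\in\Zn^{2l}$ free if the $l^2$ differences $a_k-i_{k'}$ are distinct. Let $\Theta_0$ be the maximum of $l^{-2}\sum_{k,k'}\xi^2_{a_k-i_{k'}}$ over free tuples, or $0$ if there are none. Each of these sums has independent terms, so Lemma \ref{LemMax} gives $\E\Theta_0\le2\sigma^2+2M^2\ell/l$.

Since $r\le n$, we may increase $\mu$ and $\nu$ to probability vectors in $[0,1/r]^{\Zn}$. Draw the $a_k$ from $\mu$ and the $i_{k'}$ from $\nu$, all independently. Two given differences coincide with probability at most $1/r$, because some variable occurs in exactly one of them. The tuple is therefore free with probability at least $1-l^4/r$. Averaging over the tuple gives
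\[
\sum_{a,i}\mu_a\nu_i\xi_{a-i}^2\le\Theta_0+M^2l^4/r,
\]
and $l^4/r\le16r^{-1/5}$.
\end{proof}

\begin{mypro}\label{ProSpread}
Let $Y_r=\{y\in\mathbb{R}^\Omega:\|y\|_2\le1,\ \|y\|_\infty\le r^{-1/2}\}$. Then
\[
\E\sup_{x\in D,\,y\in Y_r}\langle B_\xi x,y\rangle\lesssim\ell^{5/2}\big(\sigma\sqrt{rm}+M\sqrt s\,r^{-1/10}\big).
\]
\end{mypro}

\begin{proof}
Put $Z=\{x\star y:x\in D,\ y\in Y_r\}$ and $X_z=\sum_jg_j\xi_jz_j$, with $g$ independent of $\xi$. By symmetrization, it suffices to bound $\E\sup_{z\in Z}X_z$. We condition on $\xi$, so that $X$ is a Gaussian process with $\E_gX_z^2=\|z\|_\xi^2$. Let $k=\lceil s/r\rceil$.

\emph{Step 1: a coarse net.} By Lemma \ref{LemKMR} and $s\le m$,
\[
\E\sup_{z\in Z}\langle g,z\rangle\le\E N(g)\lesssim\ell^2\sqrt m.
\]
Lemma \ref{LemGauss}(i) provides a deterministic net $Z_0\subset Z$ with $|Z_0|\le e^k$ and radius $C\ell^2\sqrt{m/k}$. By \eqref{star} and Lemma \ref{LemRV},
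\begin{equation}\label{metric}
\|z-z'\|_\xi\le W(\sigma\|z-z'\|_2+2M\ell^2),\qquad z,z'\in Z.
\end{equation}
On $Z_0$, the increments of $X$ are thus dominated by those of $2W(\sigma\langle g,z\rangle+M\ell^2g'_z)$, where the $g'_z$ are further independent standard Gaussian variables. Lemma \ref{LemGauss}(ii) gives
\begin{equation}\label{net}
\E_g\max_{z_0\in Z_0}X_{z_0}\lesssim W\ell^2(\sigma\sqrt m+M\sqrt k).
\end{equation}

\emph{Step 2: an unbiased sparsification.} We use Maurey's sampling. Fix $z=x\star y$ with $x\in D$ and $y\in Y_r$, and let $z_0\in Z_0$ be a nearest point to $z$. Put $\nu_i=|x_i|/\sqrt s$, so that $\|\nu\|_1\le1$ and $\nu_i\le1/r$. Let $V$ equal $\sqrt s\,\mathrm{sgn}(x_i)e_i$ with probability $\nu_i$, and $0$ with the remaining probability. Let $x'$ be the average of $k$ independent copies of $V$, and write $\E'$ for the expectation over $x'$. The vector $x'$ takes values in a set $\mathcal{X}$ of cardinality at most $(2n+1)^k$ that does not depend on $x$. Moreover, $\E'x'=x$, $\E'\|x'\|_2^2\le1+s/k\le2r$, and
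\[
\E'\|(x'-x)\star y\|_\xi^2\le\frac1k\E'\|V\star y\|_\xi^2=\frac sk\sum_{a,i}y_a^2\nu_i\xi_{a-i}^2\le r\Theta.
\]
Together with \eqref{metric} and $\E'x'=x$, this yields
\begin{equation}\label{variance}
\E'\|x'\star y-z_0\|_\xi^2\le R^2:=r\Theta+CW^2\ell^4(\sigma^2m/k+M^2).
\end{equation}

\emph{Step 3: the remainder.} For $\theta>0$ define
\[
\Xi=\max_{x'\in\mathcal{X},\,z_0\in Z_0}\ \sup_{y\in Y_r}\Big(X_{x'\star y-z_0}-\frac\theta2\|x'\star y-z_0\|_\xi^2-\Delta(\xi)\|x'\|_2\Big).
\]
For fixed $x'$ and $z_0$,
\[
\E_g\sup_{y\in Y_r}X_{x'\star y-z_0}\le\E_g\|B_{(g_j\xi_j)_j}x'\|_2\le d_{x'}(\xi^2)^{1/2}\le\Delta(\xi)\|x'\|_2.
\]
Lemma \ref{LemGauss}(iii), applied to $\theta X$ for each pair $(x',z_0)$, shows that $\E_ge^{\theta\Xi}\le|\mathcal{X}||Z_0|$. Hence $\E_g\Xi\lesssim k\ell/\theta$. By linearity and \eqref{variance}, every $z\in Z$ and its net point $z_0$ satisfy
\[
X_z-X_{z_0}=\E'X_{x'\star y-z_0}\le\Xi+\theta R^2/2+\sqrt{2r}\,\Delta(\xi).
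\]
Choose $\theta=\sqrt{k\ell}/R$. Using \eqref{net} and $rk\le2s$, we obtain
\[
\E_g\sup_{z\in Z}X_z\lesssim\sqrt{s\ell\Theta}+W\ell^{5/2}\big(\sigma\sqrt m+M\sqrt{s/r}\big)+\sqrt r\,\Delta(\xi).
\]
Now take the expectation in $\xi$ and apply Lemmas \ref{LemRV} and \ref{LemDensity}, estimate \eqref{column}, and $r^5\le s\le m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmBound}]
Removing the $r$ largest coordinates of a unit vector in $\mathbb{R}^\Omega$ leaves an element of $Y_r$. By Proposition \ref{ProSpread}, it remains to bound the expectation of
\[
N_0=\sup\{\|B_\xi^\top y\|_{(s)}:y\in\mathbb{R}^\Omega,\ \|y\|_2=1,\ |\mathrm{supp}\,y|\le r\}.
\]
Let $\gamma=1/\ell$. Choose a $\gamma$-net in the unit sphere of each $r$-dimensional coordinate subspace, so that the union $\mathcal{Y}$ of these nets has at most $(3n/\gamma)^r$ elements. By \eqref{tops},
\[
(1-\gamma)^2N_0^2\le s\tau+\max_{y\in\mathcal{Y}}\sum_{i\in\Zn}\Big(\Big(\sum_ay_a\xi_{a-i}\Big)^2-\tau\Big)_+.
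\]
Each term of the sum over $i$ lies in $[0,rM^2]$ and has mean at most $\varphi$. The set $\mathrm{supp}\,y-i$ meets $\mathrm{supp}\,y-i'$ for at most $r(r-1)$ indices $i'\ne i$. Greedy coloring therefore divides the terms into at most $r^2$ classes of independent variables. By Lemma \ref{LemMax},
\[
(1-\gamma)^2\E N_0^2\le s\tau+(1+\gamma)n\varphi+Cr^4M^2\ell^2.
\]
Take square roots and note that $r^2\le\sqrt{s/r}$.
\end{proof}

\subsection{Reduction to the Large Entries}
For a level $t\ge1$, write
\[
u=\eta\mathbf{1}_{\{|\eta|\le t\}},\qquad h=\eta-u,\qquad\mu=\E h_0,\qquad\sigma^2=\E h_0^2,
\]
so that $\eta=\bar u+\bar h$ and $|\mu|\le\sigma\le1$. Set
\[
\rho=\sup_{x\in D}\big|\|B_\eta x\|_2^2-m\|x\|_2^2-\|B_{\bar h}x\|_2^2\big|.
\]
Then
\begin{equation}\label{reduction}
|m\delta_s-N(\bar h)^2|\le\rho.
\end{equation}
The expression inside the modulus in the definition of $\rho$ equals
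\[
Q_x(\bar u,\bar u)+2Q_x(\bar u,\bar h)+d_x(\eta^2-\bar h^2-1),
\]
and $\eta^2-\bar h^2-1=(u^2-\E u^2)+2\mu\bar h+\mu^2-\sigma^2$. Also $|d_x(\bar h)|\le\sqrt m\,\Delta(\bar h)$ on $D$. Lemma \ref{LemCross} gives
\begin{equation}\label{rho}
\begin{split}
\E\rho\lesssim{}&\E\sup_{x\in D}\big|Q_x(\bar u,\bar u)+d_x(u^2-\E u^2)\big|\\
&+t\sqrt s\,\lambda\,\E\big(N(\bar h)+F(\bar h)\big)+\sigma\sqrt m\,\E N(\bar h)+\sigma^2m.
\end{split}
\end{equation}

To prove Theorems \ref{ThmPower} and \ref{ThmWeibull}, it suffices to find $t=o(T)$ such that
\begin{align}
\E N(\bar h)&\le(1+o(1))\sqrt\Lambda,\label{goalA}\\
\E\rho&=o(sT^2).\label{goalB}
\end{align}
Indeed, \eqref{Nbounds} gives $N(\bar h)\ge\|\eta\|_{(s)}-2t\sqrt s$. By Lemma \ref{LemTop}, the nonnegative variable $H=N(\bar h)/\sqrt\Lambda$ then satisfies $\E(1-H)_+\to0$. Under \eqref{goalA} it follows that
\begin{equation}\label{Hlimit}
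\E|H-1|=\E(H-1)+2\E(1-H)_+\longrightarrow0.
\end{equation}
Now \eqref{reduction}, \eqref{goalB} and Lemma \ref{LemTop} give the asserted limits. Below, $n$ is always large, and we distinguish cases by passing to subsequences.

\subsection{Proof for Theorem \ref{ThmPower}}
Take $t=T\ell^{-3}$ and put $p=G(t)$. By \eqref{Potter} and \eqref{Tsize},
\begin{equation}\label{psigma}
p\le\ell^Cs/n,\qquad\sigma^2\le\ell^CT^2s/n,
\end{equation}
and, for every $K\ge1$,
\begin{equation}\label{top}
\E\big\|\eta\mathbf{1}_{\{|\eta|>KT\}}\big\|_2^2\lesssim K^{2-q_1}sT^2.
\end{equation}
Let $A=2/(q_1-2)$ and $r=\lceil\ell^{10(A+3)}\rceil$. We first prove \eqref{goalA}.

\emph{Case 1: $s\ge r^5$.} Let $M=T\ell^A$, $w=\eta\mathbf{1}_{\{|\eta|>M\}}$ and $v=h-w$. By \eqref{Fbounds} and \eqref{top}, $\E N(\bar w)\lesssim\ell^{-1/2}\sqrt s\,T$. Apply Theorem \ref{ThmBound} to $\bar v$, whose entries are bounded by $2M$ and have variance at most $\sigma^2$, with
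\[
\tau=(1+1/\ell)T^2+(1+\ell)r\sigma^2=(1+o(1))T^2.
\]
The error term in that theorem is $o(\sqrt s\,T)$, by \eqref{psigma}, the bound $m\le n^{1-\varepsilon}$ and the choice of $r$.

To estimate $\varphi$, let $S=\sum_{k=1}^ry_kv_k$ with $\|y\|_2=1$. Since $|\E S|\le\sigma\sqrt r$,
\[
(S-\E S)^2-\tau\le(1+1/\ell)(S^2-T^2).
\]
If at most one of $v_1,\dots,v_r$ is nonzero, then $(S^2-T^2)_+\le\sum_ky_k^2(v_k^2-T^2)_+$. The complementary event has probability at most $r^2p^2$, and $S^2\le rM^2$ always. Therefore
\[
\varphi\le(1+1/\ell)\big(\E(\eta_0^2-T^2)_++r^3p^2M^2\big).
\]
As $nr^3p^2M^2\le\ell^C(s/n)sT^2=o(sT^2)$, we get $s\tau+n\varphi\le(1+o(1))\Lambda$. This proves \eqref{goalA}.

\emph{Case 2: $s<r^5$.} Now $p\le\ell^C/n$. Let $d=\lceil3/\varepsilon\rceil$. Let $\mathcal{E}$ be the event that every column of $B_h$ has at most $d$ nonzero entries and the supports of any two rows share at most three indices. The first condition fails with probability at most $n(mp)^d$. If the second fails, there are $e\ne0$ and four values of $j$ with $j,j+e\in\mathrm{supp}\,h$. Two of these four pairs are disjoint, so this has probability at most $n^3p^4$. Hence $\Pp(\mathcal{E}^c)\le n^{-1/2}$.

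Fix $K\ge1$, and this time put $w=\eta\mathbf{1}_{\{|\eta|>KT\}}$ and $v=h-w$. Assume that $\mathcal{E}$ occurs. The Cauchy-Schwarz inequality in each column gives $\|B_w^\top y\|_2^2\le d\|w\|_2^2\|y\|_2^2$, so $N(w)\le\sqrt d\|w\|_2$.

Consider a submatrix of $B_v$ formed by $s$ columns. Call one of its rows rich if it has more than $s^{3/4}$ nonzero entries. There are at most $ds^{1/4}$ rich rows. We divide the submatrix into three blocks.
\begin{itemize}
\item The rows that are not rich form a block of squared operator norm at most $ds^{3/4}K^2T^2$, by the Cauchy-Schwarz inequality in each row.
\item At most $3d^2s^{1/2}$ columns have nonzero entries in two or more rich rows. Restricted to the rich rows, they form a block of squared Frobenius norm at most $3d^3s^{1/2}K^2T^2$.
\item The rows of the remaining block have disjoint supports, so its operator norm is at most $\|\eta\|_{(s)}$.
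\end{itemize}
Thus, on $\mathcal{E}$,
\[
N(h)\le\|\eta\|_{(s)}+CKTs^{3/8}+\sqrt d\|w\|_2.
\]
Since $\E N(h)^2\le sn\sigma^2\le\ell^CT^2$, the event $\mathcal{E}^c$ contributes $o(T)$ to $\E N(h)$. Centering costs $N(h-\bar h)\le\sigma\sqrt{ms}=o(T)$. Using $\E\|\eta\|_{(s)}\le\sqrt\Lambda$, \eqref{top} and $s\to\infty$, we find
\[
\limsup_{n\to\infty}\E N(\bar h)/\sqrt\Lambda\le1+CK^{1-q_1/2}.
\]
Letting $K\to\infty$ proves \eqref{goalA}.

It remains to prove \eqref{goalB}. By \eqref{rho}, \eqref{Fbounds} and Corollary \ref{CorBulk},
\begin{equation}\label{rhoPower}
\E\rho\lesssim\ell^3\sqrt{\kappa ms}+\ell^{-1}sT^2+\big(\ell^{-1/2}\sqrt s\,T+\sigma\sqrt m\big)\E N(\bar h)+\sigma^2m,
\end{equation}
where $\kappa=1+\E u_0^4$. All terms except the first are $o(sT^2)$, by \eqref{goalA} and \eqref{psigma}. If $q>4$, then $\kappa\lesssim1$, and the first term is $o(sT^2)$ by assumption. If $q\le4$, then $\kappa\le T^{4-q+o(1)}$, and \eqref{Tsize} gives
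\[
\kappa ms\le n^{o(1)}\frac mn(sT^2)^2\le n^{-\varepsilon+o(1)}(sT^2)^2.
\]
This proves \eqref{goalB} and the theorem.\qed

\subsection{Proof for Theorem \ref{ThmWeibull}}
For later use, we assume at first only that $s\le n^{1-\varepsilon}$ and $s\le m\le s\ell^{4/\alpha+5}$. The upper bound on $m$ is implied by \eqref{Wcond}. Note that $T\asymp\ell^{1/\alpha}$. Take $t=b_\alpha(\log\ell)^{2/\alpha}$ and $r=\lceil\ell^{30}\rceil$. Then $G(t)=e^{-\log^2\ell}$, so $\sigma^2\lesssim G(t)^{1/2}$ tends to zero faster than any power of $1/\ell$. By symmetry, all truncations of $\eta$ are centered. We prove \eqref{goalA} together with
\begin{equation}\label{goalF}
\E F(h)\lesssim\sqrt s\,T.
\end{equation}

\emph{Case 1: $s\ge r^5$.} Let $M=b_\alpha(3\ell)^{1/\alpha}\lesssim T$, $w=\eta\mathbf{1}_{\{|\eta|>M\}}$ and $v=h-w$. Then $\E\|w\|_2^2\lesssim n^{-1/2}$, so $\E N(w)+\E F(w)=o(1)$ by \eqref{Fbounds}. Also $\E F(v)\lesssim\sigma\sqrt{m\ell}+M\ell$ by \eqref{Fbounds} and \eqref{column}. This gives \eqref{goalF}.

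Apply Theorem \ref{ThmBound} to $v$ with $\tau=T^2$. The error term is $o(\sqrt s\,T)$. To estimate $\varphi$, we use a standard convexity argument for Gaussian mixtures (cf.\ \cite{ENT}). Since $G$ is completely monotone, $\eta_0$ is a scale mixture of symmetric exponential variables, and hence of Gaussian variables. We may therefore write $\eta_k=R_kg_k$, with i.i.d.\ $R_k$ independent of the standard Gaussian variables $g_k$. For a unit vector $y\in\mathbb{R}^r$,
\begin{align*}
\E\Big(\Big(\sum_ky_kv_k\Big)^2-T^2\Big)_+&\le\E\Big(\Big(\sum_ky_k\eta_k\Big)^2-T^2\Big)_+\\
&=\E\Big(g_1^2\sum_ky_k^2R_k^2-T^2\Big)_+\le\E(\eta_0^2-T^2)_+.
\end{align*}
Both inequalities are Jensen's: the first averages over the signs of the discarded entries, and the second uses the weights $y_k^2$. Thus $s\tau+n\varphi\le\Lambda$, and \eqref{goalA} follows.

\emph{Case 2: $s<r^5$.} Now $m\le\ell^C$ and $T\sim b_\alpha\ell^{1/\alpha}$. The variable $|\eta_0/b_\alpha|^\alpha$ is standard exponential. Hence, for fixed $\beta\in(0,1)$ and large $n$,
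\[
\big(\E\exp(\beta|h_0/b_\alpha|^\alpha)\big)^m\le\Big(1+\frac{e^{-(1-\beta)\log^2\ell}}{1-\beta}\Big)^m\le2.
\]
It follows that $S=\max_i\sum_{a\in\Omega}|h_{a-i}/b_\alpha|^\alpha$ satisfies $\Pp\{S>z\}\le2ne^{-\beta z}$ for all $z\ge0$. Integrating this bound and letting $\beta$ approach $1$ gives $b_\alpha\E S^{1/\alpha}\le(1+o(1))T$. As $\alpha<1$, every column of $B_h$ has $l_1$-norm at most $b_\alpha S^{1/\alpha}$. This quantity bounds both $\Delta(h)$ and $F(h)$. Since $N(h)\le\sqrt s\,\Delta(h)$, we obtain \eqref{goalA} and \eqref{goalF}.

Finally, $\bar u=u$, so the first term on the right of \eqref{rho} is estimated by Lemma \ref{LemKMR} with $L\lesssim t$. Consequently,
\begin{equation}\label{rhoWeibull}
\E\rho\lesssim t^2\lambda\sqrt{ms}+t^2\lambda^2s+t\lambda sT+o(s).
\end{equation}
Condition \eqref{Wcond} gives $\lambda\sqrt{m/s}\le\ell^{2/\alpha-\varepsilon/2}$ and $\lambda\le\ell^{1/\alpha-\varepsilon/2}$. Since $t=\ell^{o(1)}$, this proves \eqref{goalB} and the theorem.\qed

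\section{Applications}

We now determine the number of rows at which the R.I.P.\ appears. The only upper restriction on $m$ in this section is $m\le n$.

\begin{mytheo}\label{ThmThreshold}
Fix $\delta,\gamma\in(0,1)$ and let $1\le s\le n^{1-\varepsilon}$. Consider either of the following cases:

(a) $G$ is regularly varying with tail index $q>2$, $s\to\infty$, and
\[
m_*=\frac{q\,sT^2}{(q-2)\,\delta};
\]

(b) $\eta_0$ has the law in Theorem \ref{ThmWeibull} with $0<\alpha<1/2$, and
\[
m_*=\frac{s\log^{2/\alpha}(n/s)}{\Gamma(1+2/\alpha)\,\delta}.
\]
Then, for every choice of $\Omega$,
\[
\Pp\{\delta_s\le\delta\}\longrightarrow
\begin{cases}0&\text{if }m\le(1-\gamma)m_*,\\ 1&\text{if }m\ge(1+\gamma)m_*.\end{cases}
\]
\end{mytheo}

\begin{proof}
If $m<s$, then $\delta_s\ge1$ and $m<m_*$ for large $n$. We may thus assume $m\ge s$.

(a) Take $t=T\ell^{-3}$. The bounds \eqref{psigma} and \eqref{rhoPower} hold for all $m\le n$. We have $\kappa\le1+t^2$, and \eqref{Fbounds} gives $\E N(\bar h)\lesssim\sigma\sqrt{n\ell}\le\ell^C\sqrt s\,T$. Hence
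\[
\E\rho\le\ell^C\big(\sqrt{msT^2}+sT^2\big).
\]
By \eqref{reduction}, there is a constant $C_1$ such that $\delta_s\to0$ in probability whenever $m\ge\ell^{C_1}sT^2$. For smaller $m$, Theorem \ref{ThmPower} applies with a smaller $\varepsilon$, because $sT^2=n^{1+o(1)}(s/n)^{1-2/q}$ and $T\ge n^{c_0}$. It gives $m\delta_s/(m_*\delta)\to1$ in probability, which implies the claim.

(b) Take $t=b_\alpha(\log\ell)^{2/\alpha}$. Since $\alpha<1/2$, we have $t^2\lambda=o(T)$. If $m\le s\ell^{4/\alpha+5}$, then \eqref{rhoWeibull} gives $\E\rho=o(sT^2+m)$. By \eqref{reduction} and \eqref{Hlimit},
\[
\delta_s=(1+o_{\Pp}(1))\,\delta\,\frac{m_*}m+o_{\Pp}(1),
\]
where $o_{\Pp}(1)$ denotes a term tending to zero in probability. For larger $m$, truncate $\eta$ at $M=b_\alpha(3\ell)^{1/\alpha}$. The truncated vector equals $\eta$ with probability at least $1-n^{-2}$, and the variance of its entries tends to $1$. Since $M^2\lambda\sqrt{s/m}\to0$, Lemma \ref{LemKMR} shows that $\delta_s\to0$ in probability.
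\end{proof}

\begin{myrem}
Let $2<q<4$, and consider an $m\times n$ matrix whose entries are independent copies of $\eta_0/\sqrt m$, where $m\le n$. For every fixed $K$, regular variation gives $mnG(K\sqrt m)\to\infty$. With probability tending to one, some entry therefore exceeds $K$ in modulus. Hence the restricted isometry constant of order one tends to infinity in probability. The circulant matrix uses only $n$ independent variables, and by Theorem \ref{ThmThreshold} it has the R.I.P.\ with $n^{o(1)}s^{1-2/q}n^{2/q}=o(n)$ rows.
\end{myrem}

\begin{myrem}\label{RemOpt}
(i) Every $m\times n$ matrix with $2\le s\le m\le n/30$ satisfies $\delta_s\gtrsim\sqrt{s/m}$; see \cite[Theorem 6.8]{FR}. So \eqref{limits} fails when $m/(sT^4)\to\infty$.

(ii) Let $s=1$ and $2<q<4$. Take $k=\lceil\sqrt n\rceil$ and $\Omega=\{0,\dots,k-1\}\cup\{k,2k,\dots,k^2\}$ modulo $n$. Then $\Omega-\Omega=\Zn$, so some column of $B_\eta$ contains the two entries of largest moduli $\eta_1^*\ge\eta_2^*$. Thus $m\delta_1\ge(\eta_1^*)^2+(\eta_2^*)^2-m$. Here $m/(\eta_1^*)^2\to0$ in probability, while $\eta_2^*/\eta_1^*$ converges in law to a positive variable by classical extreme value theory. The first limit in \eqref{limits} therefore fails.
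\end{myrem}

\end{document}
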